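# Deep Infinite Networks with Learned Covariances Are Shallow on Periodic Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Jaakkola build deep kernels by drawing the weights of an infinitely wide layer from a Gaussian process, and ask which processes serve this construction best. We allow any constant number of Gaussian layers with target-dependent covariances, followed by a layer drawn from an arbitrary stochastic process. We prove that on periodic targets of sufficiently high polynomial frequency, all the Gaussian layers can be removed: one hidden layer attains the same error with nearly the same norm, even when the variances are exponential in the dimension $d$. For the checkerboard, the optimal norm is $2^d$ up to a factor $2^{\epsilon d}$, so their stability guarantee needs about $4^d$ examples. If the non-Gaussian layer comes first, polynomial norm suffices.

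## 1 Introduction

Infinitely wide layers turn a neural network into a kernel machine. Hazan and Jaakkola [10] carried this idea to a second hidden layer, whose neurons are random functions of the first-layer weights. Only the output weights $v$ are trained. With $m$ examples and regularization $\lambda$, stability bounds the expected generalization gap by $O(1/(m\lambda))$. This is useful when a $v$ of small norm fits the target, which depends on the law of the neurons. Their paper ends by asking for deeper constructions, for the best non-linearities and probability laws, and whether anything other than covariance matters.

The standard lower bounds do not limit what these choices can achieve. Kernel lower bounds require the kernel to be chosen before the target [1, 20]. The equivalence of deep and shallow kernels [2] concerns isotropic weights. Lower bounds for one hidden layer do not transfer either, since one random layer beneath a trained layer can already give a superpolynomial gain [16, 18].

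We find a broad class of targets on which all these choices gain almost nothing over one hidden layer. Our model has $L$ Gaussian layers and a last hidden layer with an arbitrary law. Every law, including that of the first layer, and every activation may depend on the target. Suppose that the weights have root-mean-square norm at most $B$, which may be as large as $d^d$. For periodic targets $g(Kx)$ with $K$ a large enough polynomial in $d$, we show that one hidden layer of norm $\mathrm{poly}(d)B^\epsilon\|v\|$ matches the network's error (Corollary 3). For the checkerboard, output norm $(2-\epsilon)^d$ gives no asymptotic advantage over guessing in logistic risk, whereas $2^{d+o(d)}$ gives vanishing risk (Theorem 5).

We first show that the Gaussian layers become polynomials on random submanifolds of small codimension. We then bound the Fourier coefficients of an arbitrary non-linearity applied to a polynomial. Finally, we combine these results and derive the consequences for generalization.

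## 2 Background

The input $x$ is uniform on the unit ball $\mathbb B^d$. Set $\mathcal H_0=\mathbb R^d$ and $\phi^0_x=x$. Layer $\ell$ consists of a probability measure $\nu_\ell$ on neurons $(u,b)\in\mathcal H_{\ell-1}\times\mathbb R$ and an *activation* $f_\ell$, which is any 1-Lipschitz function with $|f_\ell(0)|\le1$. It computes two elements of $\mathcal H_\ell=L^2(\nu_\ell)$:
$$z^\ell_x(u,b)=\langle u,\phi_x^{\ell-1}\rangle+b,\qquad \phi^\ell_x=f_\ell(z_x^\ell).$$

In a *network with $L$ Gaussian layers*, $\nu_1,\dots,\nu_L$ are centered Gaussian measures and $\nu_{L+1}$ is arbitrary. The output is $F(x)=\langle v,\psi_x\rangle$, where $\psi_x=\phi_x^{L+1}$. The network is *normalized* if $E_x\|\psi_x\|^2\le1$. It has *budget* $B$ if $\|v\|\le B$ and $E_{\nu_\ell}(\|u\|^2+b^2)\le B^2$ for every $\ell$.

The construction in [10] has $L=1$, a standard Gaussian first layer and no biases. For a centered process with covariance function $C$, we have $E\|u\|^2=E_wC(w,w)$. Their squared exponential covariance has $C(w,w)=(1+2\alpha)^{1+d/2}$, so exponential budgets are needed to cover it.

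Throughout, $L$, $\epsilon$ and the exponent $a$ below are fixed, $d$ is large, and $d\le B\le d^d$. We write poly for a bound $d^{O(1)}$ whose exponent depends only on these fixed constants. Vector norms are written $|\cdot|_p$. The norm $\|\cdot\|_2$ refers to the uniform probability measure on a ball or on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$.

The operator $(A_\ell\phi)(u,b)=\langle u,\phi\rangle$ has Hilbert–Schmidt norm at most $B$. With $b_\ell(u,b)=b$, we have
$$z_x^{\ell+1}=A_{\ell+1}f_\ell(z^\ell_x)+b_{\ell+1},\qquad \|z_x^\ell\|,\ \|\phi^\ell_x\|\le(3B)^\ell\le B^{L+2}.\tag{1}$$

A *shallow network* is a function $\int\mathrm{ReLU}(\langle w,x\rangle+b)\,d\alpha(w,b)$, where $\alpha$ is a signed measure on $\{|w|_2\le1,\ |b|\le2\}$. Its norm is the total variation of $\alpha$. Every compactly supported $C^2$ function satisfies
$$h(z)=\int h''(-b)\,\mathrm{ReLU}(z+b)\,db.\tag{2}$$
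Using a smooth cutoff, a plane wave of frequency $\xi$ on $\mathbb B^d$ is therefore a shallow network of norm $O(1+|\xi|_2^2)$.

A shallow network of norm $V$ is also a normalized network with one standard Gaussian layer and $\|v\|=3V$. Indeed, $E[\langle w,w'\rangle\mathrm{ReLU}(\langle w',x\rangle)]=\langle w,x\rangle/2$ for $w'\sim N(0,I)$. So we may draw $(w,b)$ from $|\alpha|/V$, use the neuron $(\frac23\langle w,\cdot\rangle,\frac b3)$, and take $v=\pm3V$.

We need two facts about periodic functions. First, for $K\ge d^3$, the density $\varpi$ of $Kx \bmod 2\pi$ satisfies
$$|\varpi-1|\le1/d,\tag{3}$$
because counting lattice cells in the ball places $\varpi$ between $(1\pm\pi\sqrt d/K)^d$. Second, let $\kappa_m(t)\propto\cos^{2m}(t/2)$ be the de la Vallée Poussin probability kernel, a trigonometric polynomial of degree $m$. A sample $\zeta\in[-\pi,\pi]$ from it satisfies
$$E|\zeta|\le3/\sqrt m,\qquad \Pr(|\zeta|\ge t)\le(2m+1)e^{-mt^2/4}.\tag{4}$$
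In several variables, $\kappa_m*$ denotes convolution in each coordinate.

## 3 Polynomial descriptions of deep and infinitely wide Gaussian layers

A Gaussian layer with low-rank covariance can compute a rapidly oscillating function of $x_1$, so it need not be close to a low-degree polynomial. It becomes close to one when the inputs of a few random neurons are held fixed. Reading those inputs amounts to applying the Gaussian matrix $\Pi$ below.

**Theorem 1.** *Let $Y$ exceed an absolute constant, let $\rho\ge2$, and put $k=\lceil33\log Y/\log\rho\rceil$. Let $\mathcal G\subset L^2(\nu)$ be a finite-dimensional space of centered Gaussian variables, $f$ an activation, and $A$ an operator from $L^2(\nu)$ to a Hilbert space with $\|A\|_{HS}\le Y$. Let $\Pi:\mathcal G\to\mathbb R^k$ be a standard Gaussian matrix.*

*There are finitely many polynomial maps $Q:\mathcal G\to\operatorname{range}A$, and a rule selecting one of them from $(\Pi,\Pi z)$, such that every $z\in\mathcal G$ with $\|z\|\le Y$ satisfies*
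$$\Pr\big(\|Af(z)-Q(z)\|>1/Y\big)\le1/Y.$$
*Each $Q$ obeys $\|Q(z)\|\le(Y+\|z\|)^{20p}$ for all complex $z$, where $p=O(\rho^2\log^2Y)$.*

*Proof.* Extend the restriction of $f$ to $[-Y^2,Y^2]$ by reflection to a 1-Lipschitz function of period $4Y^2$. By Jackson's theorem, a real trigonometric polynomial of degree $\lceil Y^6\rceil$ approximates this extension uniformly within $O(Y^{-4})$. Write it as $\sum_ja_je^{i\lambda_jt}$, so that $\sum_j|a_j|\le Y^9$ and $|\lambda_j|\le Y^5$. Put $h_j(z)=Ae^{i\lambda_jz}$. Gaussian tail bounds give
$$\Big\|Af(z)-\sum_ja_jh_j(z)\Big\|\le2Y^{-2}\qquad(\|z\|\le Y).$$

Let $\delta=Y^{-11}$, and define $\Gamma>0$ by $e^{-\Gamma^2/2}=\delta^2/(2Y^2)$. Fix $j\ne0$, and consider $N$ points of $\{z\in\mathcal G:\|z\|\le Y,\ \|h_j(z)\|\ge\delta\}$ with mutual distances at least $\Gamma/|\lambda_j|$. The Gram matrix of the corresponding unit vectors $e^{i\lambda_jz}$ has entries $\exp(-\lambda_j^2\|z-z'\|^2/2)$, so its norm is at most $1+N\delta^2/(2Y^2)$. Hence
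$$N\delta^2\le\sum_z\|Ae^{i\lambda_jz}\|^2\le Y^2+N\delta^2/2,$$
and $N\le2Y^{24}$. Take a maximal such set for each $j$, and let $\mathcal C$ be their union together with $0$. Then $|\mathcal C|\le Y^{31}$. For $\|z\|\le Y$, maximality gives
$$|\lambda_j|\operatorname{dist}(z,\mathcal C)\ge\Gamma\quad\Longrightarrow\quad\|h_j(z)\|<\delta.\tag{5}$$

Choose $c\in\mathcal C$ minimizing $|\Pi z-\Pi c|_\infty$, and call the minimum $\Delta$. With $p=\lceil64\rho^2\Gamma^4\rceil$, select
$$Q(z')=\sum_{j:\,|\lambda_j|\Delta<\Gamma^2}a_j\,A\Big[e^{i\lambda_jc}\sum_{m<p}\frac{(i\lambda_j(z'-c))^m}{m!}\Big].$$
There are finitely many such polynomials, and they are real on $\mathcal G$ because the terms $\pm j$ are conjugate. The Gaussian moment bound $\|z^m\|\le(\sqrt{2m}\,\|z\|)^m$, applied to real and imaginary parts, gives the stated growth bound.

For a unit vector $e$, we have $\Pr(|\Pi e|_\infty<1/\rho)\le\rho^{-k}\le Y^{-33}$ and $\Pr(|\Pi e|_\infty>\Gamma)\le kY^{-24}$. Apply the first bound to the direction from $z$ to every center, and the second to a nearest center. With probability at least $1-1/Y$,
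$$\|z-c\|\le\rho\Delta,\qquad\operatorname{dist}(z,\mathcal C)\ge\Delta/\Gamma.$$
On this event, each omitted $h_j(z)$ has norm below $\delta$ by (5). Each retained term has $|\lambda_j|\|z-c\|\le\rho\Gamma^2$, so its Taylor remainder has norm at most
$$Y(\rho\Gamma^2\sqrt{2p})^p/p!\le Y2^{-p}\le\delta.$$
The total error is at most $3Y^{-2}\le1/Y$. ∎

To hold $\Pi z$ fixed, we restrict the input to a level set. Let $\Omega^n$ be the open ball of radius 2 in $\mathbb C^n$. A *patch* in $\mathbb B^n$ of size $\sigma$ and codimension $k$ is a holomorphic map $\gamma:\Omega^{n-k}\to\Omega^n$ with two properties: it maps $\mathbb B^{n-k}$ into $\mathbb B^n$, and some $n-k$ coordinates of $\gamma(s)$ form the vector $y+\sigma s$ for a real $y$. When patches are composed, sizes multiply and codimensions add.

A random patch may *fail*, and failed outcomes contribute zero to all expectations below. It is *fair* if, for $s$ uniform on its real unit ball, the sub-probability law of $\gamma(s)$ is dominated by the uniform law on $\mathbb B^n$.

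**Theorem 2.** *Let $P:\mathbb R^n\to\mathbb R^k$ be a polynomial map of degree at most $D$, where $D\ge1$ and $k<n$, and let $0<\eta\le1/2$. There is a fair random patch on which $P$ is constant, with codimension at most $k$, size $(\eta/nD)^{O(1)}$ and failure probability at most $\eta$.*

*Proof.* First consider a nonzero vector-valued polynomial $q$ of degree at most $m$ in one variable. The function $U=\log|q|_\infty$ is subharmonic and is at most $m\log|w|+O(1)$ at infinity. The Riesz–Hadamard representation [9, Chapter 4] gives a positive measure $\mu$ of mass at most $m$ such that
$$U(w)-U(t)=\int\log\frac{|w-\zeta|}{|t-\zeta|}\,d\mu(\zeta)\qquad(q(t)\ne0).$$
For $|w-t|\le\varrho$, the right side is at most $\int\sqrt{\varrho/|t-\zeta|}\,d\mu$. The integral of this bound over $t\in[-1,1]$ is at most $4m\sqrt\varrho$. Markov's inequality and Cauchy's estimate therefore give
$$|q'(t)|_\infty\le(e/\varrho)|q(t)|_\infty\tag{6}$$
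outside a subset of $[-1,1]$ of length $4m\sqrt\varrho$.

We may assume that the Jacobian of $P$ has generic rank $k$. Otherwise, keep a maximal set of components with generically independent gradients. Wherever these gradients are independent, including at complex points, they span the discarded gradients, so the flow below preserves the discarded components too.

Let $J=(J_S)_{|S|=k}$ be the vector of maximal Jacobian minors, with $J=1$ if $k=0$. Its degree is at most $m=nD$. Put $\varrho=(\eta/(16m^2n^2))^2$, and apply (6) to each tensor $\nabla^jJ$, $j<m$, along all coordinate lines. Since $\operatorname{vol}\mathbb B^{n-1}\le n\operatorname{vol}\mathbb B^n$, all but an $\eta/4$ fraction of points $x_0\in\mathbb B^n$ satisfy
$$|\nabla^jJ(x_0)|_\infty\le(e/\varrho)^j|J(x_0)|_\infty\quad\text{for all }j.$$
Call these points regular. At a regular point choose $S$ maximizing $|J_S(x_0)|$, and put $h=\eta\varrho/(150n)$. Taylor expansion shows that every complex $y$ with $|y-x_0|_\infty\le2h$ satisfies
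$$|J(y)-J(x_0)|_\infty\le(\eta/20)|J_S(x_0)|.\tag{7}$$

Tile $\mathbb R^n$ by boxes of side $h$. A box is good if it lies in $\mathbb B^n$ and contains a regular point. Good boxes cover at least $1-\eta/2$ of the ball. Fix $x_0$ and $S$ for each good box. For $t\in\mathbb C^{S^c}$, define the vector field
$$V_t=\big(t,\ -(\partial_SP)^{-1}(\partial_{S^c}P)\,t\big),$$
written in the coordinates $(S^c,S)$. Its flow preserves $P$. By (7) and Cramer's rule, $|V_t|_\infty\le2|t|_1$ on the neighborhood above.

Draw $x$ uniformly from $\mathbb B^n$. Fail unless it lies in a good box, at distance more than $\eta h/(8n)$ from the boundary of that box. This fails with probability at most $3\eta/4$. Put $\sigma=\eta h/(32n^2)$, and let $\gamma_x(s)$ be the time-one flow of $V_{\sigma s}$ from $x$. For $s\in\Omega^{n-k}$, each coordinate moves by at most $\eta h/(8n)$. Thus the flow exists, is holomorphic in $s$, and stays in the box for real $s$. So $\gamma_x$ is a patch on which $P$ is constant.

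For fixed real $s$, the map $x\mapsto\gamma_x(s)$ is injective and translates $(x_{S^c},P(x))$. Its Jacobian determinant is therefore $J_S(x)/J_S(\gamma_x(s))$, which is at least $1-\eta/4$ by (7). An additional independent failure with probability $\eta/4$ makes the patch fair. ∎

The kept components, the good boxes and the sets $S$ range over finitely many options, described by semialgebraic conditions on $P$. Hence the patch can be drawn measurably in $P$, and we can alternate the two theorems.

**Corollary 1.** *Let $2\le\rho\le\mathrm{poly}$, and suppose that $k_*=L\lceil33(2L+11)\log B/\log\rho\rceil<d$. Every network with $L$ Gaussian layers and budget $B$ admits a fair random patch $\gamma$ in $\mathbb B^d$, and accompanying features $\tilde\psi_s\in L^2(\nu_{L+1})$, such that:*

1. *The patch has size at least $1/\mathrm{poly}$, codimension at most $k_*$ and failure probability at most $1/d$.*
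2. *$E\|\tilde\psi_s-\psi_{\gamma(s)}\|^2\le B^{-4}$.*
3. *For each neuron $(u,b)$, the map $s\mapsto\tilde\psi_s(u,b)$ is a bounded function of one real polynomial of degree at most poly.*

*Proof.* Call a Hilbert-valued holomorphic function on $\Omega^n$ *tame* if it is real on $\mathbb B^n$ and bounded by $e^{\mathrm{poly}}$. Its homogeneous part of degree $j$ obeys the same bound on $\Omega^n$, and gains a factor $2^{-j}$ on $\mathbb B^n$. It can therefore be approximated on $\mathbb B^n$, to any prescribed accuracy $e^{-\mathrm{poly}}$, by a tame Taylor polynomial of degree poly.

Put $Y=B^{2L+11}$. Inductively, we construct a fair patch $\gamma$ and a tame polynomial $Z_\ell$ of degree poly, whose coefficients are linear functionals of the neurons of layer $\ell$, such that
$$\Pr\big(\|z^\ell_{\gamma(s)}-Z_\ell(s)\|>e_\ell\big)\le(\ell-1)/Y,\qquad e_1=0,\quad e_{\ell+1}=Be_\ell+2/Y.$$
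All these errors are at most $B^L/Y$. Start with the identity patch and $Z_1(s)=z^1_s$.

For $\ell\le L$, the coefficients of $Z_\ell$ span a finite-dimensional Gaussian space. Outside the exceptional event, $\|Z_\ell(s)\|\le Y$ by (1). Apply Theorem 1 to $A_{\ell+1}f_\ell$, drawing $\Pi$ independently of $s$. This adds at most $1/Y$ to the exceptional probability.

Next, conditionally on all previous choices, apply Theorem 2 to $\Pi Z_\ell$ with $\eta=1/(Ld)$, obtaining $\gamma'$. Fairness ensures that $\gamma\circ\gamma'$ is fair, and that substituting $s=\gamma'(s')$ does not increase the exceptional probability. The selected polynomial $Q$ is the same throughout $\gamma'$. By its growth bound, $Q\circ Z_\ell\circ\gamma'+b_{\ell+1}$ is tame. Let $Z_{\ell+1}$ be its Taylor approximation to accuracy $1/Y$. Since the layer map in (1) is $B$-Lipschitz, the induction continues with $\gamma\circ\gamma'$.

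Finally, fix representatives of the finitely many coefficients of $Z_{L+1}$. Clip the polynomial $Z_{L+1}(s)(u,b)$ at $\pm B^{L+2}(\|u\|+|b|)$, and apply $f_{L+1}$ to obtain $\tilde\psi_s(u,b)$. The true input of the neuron lies in the clipping interval. Hence
$$E\|\tilde\psi_s-\psi_{\gamma(s)}\|^2\le B^{2L}/Y^2+16LB^{2L+6}/Y\le B^{-4}.\qquad∎$$

## 4 Non-linearities

It remains to understand a non-linearity applied to a polynomial whose coefficients may be huge. Write $\Lambda_n=\{-r,\dots,r\}^n$. Cauchy–Schwarz bounds the sum of $|\Lambda_n|$ Fourier coefficients with a loss of $(2r+1)^{n/2}$. For widely spaced frequencies, a rank argument removes this exponential loss.

**Theorem 3.** *Let $P_1,\dots,P_k$ be real trigonometric polynomials on $\mathbb T^n$, of degree at most $D\ge1$ in each variable. Let $h=G(P_1,\dots,P_k)$ for a bounded complex Borel function $G$. For integers $r\ge n$ and $M\ge120r^3D$,*
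$$\sum_{\xi\in\Lambda_n}|\hat h(M\xi)|\le5(61r^2)^{k/2}\|h\|_2.$$

*Proof.* Smooth functions are dense in $L^2$ of the law of $(P_1,\dots,P_k)$, so we may assume that $G$ is smooth.

Let $q$ be the Taylor polynomial of degree below $60r$ of $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Its error on $|t|\le3r$ is at most $(3\pi r)^{60r}/(60r)!\le2^{-60r}$. Since $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(t-j)=1$, we have $\sum_{|j|\le r}q(t-j)^2\le(1+1/r)^2$ for $|t|\le r+1$. Thus $q_\xi(\eta)=\prod_iq(\eta_i/M-\xi_i)$ satisfies
$$q_\xi(M\xi)=1,\qquad\sum_{\xi\in\Lambda_n}q_\xi(\eta)^2\le e^2\quad\text{if }|\eta|_\infty\le M(r+1).\tag{8}$$

Define a square matrix, indexed by $\Lambda_n\times\{0,\dots,M-1\}^n$, by
$$X_{(\xi,\alpha),(\xi',\alpha')}=q_\xi(\eta)\,\hat h(\eta),\qquad\eta=M\xi'+\alpha'-\alpha.$$
Its diagonal contains each $\hat h(M\xi)$ exactly $M^n$ times. For fixed $\alpha$, distinct columns give distinct $\eta$. So (8) and Parseval's identity give $\|X\|_{HS}^2\le e^2M^n\|h\|_2^2$.

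Row $(\xi,\alpha)$ lists the Fourier coefficients of $e^{i\langle\alpha,\theta\rangle}q_\xi(-i\partial)h$ at the frequencies $M\xi'+\alpha'$. The differential operator has order at most $60r^2$. By the chain rule, all these functions lie in the span of
$$(\partial^\beta G)(P_1,\dots,P_k)\,e^{i\langle\eta,\theta\rangle},\qquad|\beta|_1\le60r^2,\quad-60r^2D\le\eta_i<M+60r^2D.$$
Consequently,
$$\operatorname{rank}X\le(61r^2)^k(M+120r^2D)^n\le e(61r^2)^kM^n.$$
The sum of the absolute diagonal entries is at most the trace norm, which is at most $\sqrt{\operatorname{rank}X}\,\|X\|_{HS}$. Divide by $M^n$ and use $e^{3/2}<5$. ∎

**Corollary 2.** *There is an absolute constant $C_0$ with the following property. Let $r\ge\max(n,2)$, $D\ge2$ and $K\ge(rD)^{C_0}$. If $h$ is a bounded Borel function of two real polynomials of degree at most $D$, then for $s$ uniform on $\mathbb B^n$,*
$$\sum_{\xi\in\Lambda_n}\big|E\,h(s)e^{-iK\langle\xi,s\rangle}\big|\le C_0r^4\|h\|_2.$$

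*Proof.* Normalize Lebesgue measure so that the ball has measure one. Extend $h$ by zero. It is then a function of three polynomials, the third being $|s|_2^2$.

Take $m=C_1r^4D$ for a large absolute integer $C_1$, and put $M=120r^3Dm$ and $\delta=(2m+1)e^{-m/(4r^2)}$. Then $2\pi\delta Mrn|\Lambda_n|\le1$.

Let $\tau$ be the convolution of $\kappa_m$ with the periodic sawtooth that equals $t$ on $(-\pi,\pi)$. Let $w=\kappa_m*1_{[-\pi+2/r,\,\pi-2/r]}$. Both have degree at most $m$, with $|\tau|\le\pi$ and $0\le w\le1$. By (4), $|\tau(t)-t|\le2\pi\delta$ for $|t|\le\pi-1/r$, and $w\le\delta$ on the rest of $[-\pi,\pi]$. Therefore
$$w(t)|\tau(t)-t|\le2\pi\delta\qquad(|t|\le\pi).\tag{9}$$

The window $W(\theta)=\prod_iw(\theta_i)$ has mean $\bar W=(1-2/(\pi r))^n\ge1/3$. Applying $\tau$ coordinatewise, set $h_y(\theta)=W(\theta)\,h(y+\frac MK\tau(\theta))$. Translation invariance gives
$$\bar W\int h(s)e^{-iK\langle\xi,s\rangle}ds=\int e^{-iK\langle\xi,y\rangle}\,E_\theta\big[h_y(\theta)e^{-iM\langle\xi,\tau(\theta)\rangle}\big]\,dy.$$
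By (9), replacing $\tau(\theta)$ by $\theta$ in the exponent costs at most $2\pi\delta Mrn\|h\|_2$. Summed over $\xi$, this is at most $\|h\|_2$.

Each $h_y$ is a function of four trigonometric polynomials of degree at most $Dm$ in each variable. Theorem 3 bounds the remaining sum by $O(r^4)\int\|h_y\|_2\,dy$. For large $C_0$, $h_y$ vanishes unless $|y|_2\le1+1/n$, and this set has measure at most $e$. Cauchy–Schwarz and Fubini give $\int\|h_y\|_2\,dy\le\sqrt e\,\|h\|_2$. ∎

## 5 Deep infinite networks, periodic targets and generalization

We now combine the two sections. After discarding a small fraction of the inputs, a deep network has hardly more Fourier mass on $K\Lambda_d$ than a single plane wave of amplitude $\|v\|$.

**Theorem 4.** *Fix positive integers $L,a$ and $0<\epsilon\le1/2$, and let $r=d^a$. There is a constant $C\ge3$ such that the following holds for $d^C\le K\le2^d$. For every normalized network $F$ with $L$ Gaussian layers and budget $B$, there are $\omega:\mathbb B^d\to[0,1]$ and $\tilde F:\mathbb B^d\to\mathbb R$ with*
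$$E\omega\ge1-\frac1d,\qquad\|\tilde F-\omega F\|_2\le\frac1d,\qquad\sum_{\xi\in\Lambda_d}\big|E\,\tilde F(x)e^{-iK\langle\xi,x\rangle}\big|\le d^CB^\epsilon\|v\|.$$

*Proof.* Apply Corollary 1 with $\rho=(3r)^{33L(2L+11)/\epsilon}$. Then
$$k_*\le L+\frac{\epsilon\log B}{\log(3r)}<d,\qquad(2r+1)^{k_*}\le(3r)^LB^\epsilon.\tag{10}$$
Let $\omega$ be the density of $\gamma(s)$, and define
$$\tilde F(x)=\omega(x)\,E\big[\langle v,\tilde\psi_s\rangle\mid\gamma(s)=x\big].$$
Fairness gives $\omega\le1$, and the failure bound gives $E\omega\ge1-1/d$. Jensen's inequality gives $\|\tilde F-\omega F\|_2\le\|v\|B^{-2}\le1/d$.

Fix the patch with its features, and fix a neuron $(u,b)$. Write $\gamma(s)=(y+\sigma s,\gamma''(s))$, split $\xi=(\xi',\xi'')$ accordingly, and fix $\xi''$. Since $K\le2^d$, the function $K\langle\xi'',\gamma''(s)\rangle$ is tame, with a bound independent of $C$. It is therefore within $(3r)^{-d}$ of a real polynomial $P$ of degree poly.

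The function $\tilde\psi_s(u,b)e^{-iP(s)}$ is a bounded function of two polynomials. For large $C$, Corollary 2 applies to it at frequency $K\sigma$. Including the error from replacing the phase by $P$, we obtain
$$\sum_{\xi'}\big|E_s\,\tilde\psi_s(u,b)e^{-iK\langle\xi,\gamma(s)\rangle}\big|\le(C_0r^4+1)\big(E_s\tilde\psi_s(u,b)^2\big)^{1/2}.$$
Sum over $\xi''$ using (10), multiply by $|v(u,b)|$, and average over neurons and patches. Cauchy–Schwarz finishes the proof, because fairness and normalization give $(E\|\tilde\psi_s\|^2)^{1/2}\le1+B^{-2}$. ∎

**Corollary 3.** *Fix positive integers $L,a$ and $0<\epsilon\le1/2$. There is a constant $C$ such that the following holds for $d^C\le K\le2^d$. Let $g:\mathbb T^d\to[-1,1]$ satisfy $\|g(\cdot+t)-g\|_2^2\le d^a|t|_1$ for all $t$, and put $g_K(x)=g(Kx)$. For every normalized network $F$ with $L$ Gaussian layers and budget $B$, there is a shallow network $F_1$ of norm at most $K^2d^CB^\epsilon\|v\|$ with*
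$$\|F_1-g_K\|_2\le(1+1/d)\,\|F-g_K\|_2+O(d^{-1/2}).$$

*Proof.* Apply Theorem 4 with $r=d^{2a+4}$. Then $\|\tilde F-g_K\|_2\le\|F-g_K\|_2+O(d^{-1/2})$.

For a function $G$ on the ball, define $TG(t)=\varpi(t)\,E[G(x)\mid Kx\equiv t]$. Its Fourier coefficients are $E\,G(x)e^{-iK\langle\xi,x\rangle}$, and $Tg_K=\varpi g$. By (3), $\|TG\|_2\le\sqrt{1+1/d}\,\|G\|_2$. By (4), $\|\kappa_r*g-g\|_2^2\le3/d$. Hence $H=\kappa_r*T\tilde F$ satisfies
$$\|H-g\|_2\le\sqrt{1+1/d}\,\|F-g_K\|_2+O(d^{-1/2}).$$
Take $F_1(x)=H(Kx)$ and use (3) again. This function is a combination of plane waves with frequencies in $K\Lambda_d$. Theorem 4 bounds the sum of their amplitudes, and each wave has shallow norm $O(K^2r^2d)$. ∎

The condition on $g$ covers all bounded functions with polynomial Lipschitz constant. Since shallow networks embed in our model with $\|v\|=3V$, the two models need the same norm on these targets, up to $\mathrm{poly}(d,K)B^\epsilon$. The conclusion does not come from smoothness of the deep network: $K$ can be polynomial while the network's Lipschitz constant is exponential.

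For classification, consider the checkerboard $\chi(t)=\prod_i\operatorname{sign}(\sin t_i)$ and the logistic risk
$$\mathcal R(F)=E\log\big(1+e^{-\chi(Kx)F(x)}\big).$$
The zero predictor has risk $\log2$.

**Theorem 5.** *Fix $L\ge1$, $\beta\ge3$ and $0<\epsilon<1$. For every sufficiently large constant $c$, the following hold with $K=d^c$ as $d\to\infty$.*

1. *Every normalized network with at most $L$ Gaussian layers, budget $\beta^d$ and $\|v\|\le(2-\epsilon)^d$ has risk at least $\log2-o(1)$.*
2. *Some normalized ReLU network with one standard Gaussian layer has budget $2^{d+o(d)}$ and risk $o(1)$.*
3. *Some normalized ReLU network consisting of a non-Gaussian layer followed by a Gaussian layer has budget $d^{O(1)}$ and risk $o(1)$.*

*Proof.* Put $S(t)=\sum_i\log|2\sin t_i|$ and $\Delta=d^{2/3}$. On the torus the summands are independent, with mean zero and finite variance. So $|S|\le\Delta/2$ with probability $1-o(1)$.

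*Part 1.* Consider the test function
$$p(t)=\frac{\chi(t)}{1+e^{S(t)-\Delta}}.$$
It satisfies $0\le\chi p\le1$ and $\int\chi p=1-o(1)$. To bound its Fourier coefficients, put $\alpha=1-1/d$ and use the Mellin formula
$$\frac1{1+X}=\frac1{2i}\int_{\operatorname{Re}z=\alpha}\frac{X^{-z}}{\sin\pi z}\,dz\qquad(X>0).$$
With $X=e^{S-\Delta}$, it expresses $p$ as an integral of products of the functions $\operatorname{sign}(\sin t_i)|2\sin t_i|^{-z}$. The even Fourier coefficients of such a factor vanish. For odd $j>0$, the coefficients at $\pm j$ have modulus $|I_j|$, where
$$I_j=\frac1\pi\int_0^\pi(2\sin t)^{-z}\sin(jt)\,dt.$$
Integrating the derivative of $(\sin t)^{1-z}\sin((j+1)t)$ over $(0,\pi)$ gives $(j+2-z)I_{j+2}=(j+z)I_j$. Since $\operatorname{Re}z<1$, it follows that $|I_j|\le|I_1|\le2^{-\alpha}$. Also, $\int|dz|/|\sin\pi z|=O(d)$ along this line. Hence
$$\max_\xi|\hat p(\xi)|\le O(d)\,e^\Delta\,2^{-d}.\tag{11}$$

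Let $r=d^3$ and $\tilde p=\kappa_r*p$. This smoothing preserves signs. Indeed, $p$ is odd in each variable, and $\kappa_r(t-t')\ge\kappa_r(t+t')$ for $t,t'\in(0,\pi)$. Thus $0\le\chi\tilde p\le1$. By (4),
$$\int\chi\tilde p\ge\int\chi p-\int|\kappa_r*\chi-\chi|\ge1-o(1)-O(d/\sqrt r)=1-o(1).$$

Apply Theorem 4 with an exponent $\epsilon'$ so small that $\beta^{\epsilon'}(2-\epsilon)<2$. The logistic loss is nonnegative, and $\log(1+e^{-t})\ge\log2-t/2$. Weighting it by $\omega(x)(\chi\tilde p)(Kx)\in[0,1]$ and using (3), we get
$$\mathcal R(F)\ge(1-o(1))\log2-\tfrac12E\big[\omega(x)F(x)\tilde p(Kx)\big].$$
The spectrum of $\tilde p$ lies in $\Lambda_d$, and its coefficients obey (11). So the last expectation is at most
$$1/d+O(d^{C+1})\,\beta^{\epsilon'd}(2-\epsilon)^d\,e^\Delta\,2^{-d}=o(1).$$

*Part 2.* Take $F(x)=2^de^{2\Delta}\prod_i\sin(Kx_i)$. Its margin $\chi(Kx)F(x)=e^{2\Delta+S(Kx)}$ is nonnegative, and exceeds $e^\Delta$ with probability $1-o(1)$. The product of sines is an average of unit-amplitude plane waves of frequency $K\sqrt d$. Thus $F$ has shallow norm $2^{d+o(d)}$, and the embedding in Section 2 applies.

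*Part 3.* Choose a $C^2$ function $\vartheta:\mathbb R\to[0,1]$, supported in $[-2,2]$, with $|\vartheta''|=O(K^2d^6)$. Require $\vartheta(t)=1[\sin Kt<0]$ whenever $|t|\le1$ and $\operatorname{dist}(Kt,\pi\mathbb Z)\ge d^{-3}$.

In the first layer, let $w$ be a uniform coordinate vector and let $b$ be independent and uniform on $[-2,2]$. By (2), the weight function $u_0(w,b)=4d\,\vartheta''(-b)$ computes $N(x)=\sum_i\vartheta(x_i)$.

Draw the second-layer neuron as $(g_1u_0,g_2)/(d+1)$, with $g_1,g_2$ independent standard Gaussians. Then $\|\psi_x\|\le1$. Let $h$ be a $C^2$ function supported in $[-1,d+1]$, equal to $d\cos\pi t$ on $[0,d]$, with $|h''|=O(d)$. Under the weight $g_11[g_1>0]$, the ratio $\theta=g_2/g_1$ has density $(8\pi)^{-1/2}(1+\theta^2)^{-3/2}$. By (2), the polynomially bounded output weights
$$v=(d+1)\sqrt{8\pi}\,(1+\theta^2)^{3/2}\,h''(-\theta)\,1[g_1>0]$$
give $F=h(N)$. This function is bounded by $d$ and equals $d\,\chi(Kx)$ with probability $1-O(d^{-2})$. Its risk is $O(1/d)$. ∎

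Theorem 5 shows how far the guarantee of [10] can be improved on this target by a better choice of processes. The minimizer of the empirical logistic loss plus $\frac\lambda2\|v\|^2$ has $\|v\|^2\le2\log2/\lambda$. By Part 1, its risk is asymptotically trivial unless $\lambda=O((2-\epsilon)^{-2d})$. This holds even if all processes and activations are chosen, within the budget, after seeing the sample. The bound $O(1/(m\lambda))$ then needs $m=\Omega((2-\epsilon)^{2d})$ examples. Conversely, with the process of Part 2, the same bound certifies vanishing expected risk from $4^{d+o(d)}$ examples.

## 6 Related work

Kernels of infinite networks go back to Neal [15] and Cho and Saul [5]. Our model extends the construction of Hazan and Jaakkola [10]. The Gaussian rainbow networks of Guth, Ménard, Rochette and Mallat [7] are a closely related deep model with learned covariances. Bietti and Bach [2] show that deep ReLU kernels with isotropic weights have essentially the same approximation properties as shallow kernels. Corollary 3 restricts the targets instead, and allows every kernel to be adapted to the target. This freedom also places our model outside lower bounds for fixed features [1, 20].

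Chen, Vanden-Eijnden and Bruna [4] study a trained layer above a fixed random layer. Safran and Lee [18] and Nichani, Damian and Lee [16] show that such networks can outperform one hidden layer, so some restriction on the targets in Corollary 3 is to be expected. Depth separations such as [3, 6, 19, 21] prove lower bounds against one hidden layer, whose non-linearities act on linear functions. Theorem 3 allows polynomials of degree polynomial in $d$, with unrestricted coefficients. Safran [17] proves a width hierarchy at greater depths, using targets of exponential geometric scale. Our widths are infinite and our targets have polynomial scale.

Several ideas in the proofs have earlier sources. The rank count in Theorem 3 is Kayal's method of shifted partial derivatives [13], developed for exact representations by sums of powers of polynomials. We add the sinc filters and the trace-norm comparison that turn it into an $L^2$ estimate. That derivatives of a polynomial are controlled by its value at typical points is a Cartan-type principle, used for threshold functions by Kane [12] and by Kelley and Meka [14]. Finding an approximate nearest center by a Gaussian projection is standard; see Indyk and Naor [11]. Simplifying one layer at a time by random restrictions follows the pattern of Håstad's circuit lower bounds [8].

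## 7 Discussion

On high-frequency periodic targets, learning the covariances of any constant number of Gaussian layers adds almost nothing to one freely chosen layer. The position of that layer also matters. For the checkerboard, placing it before a Gaussian layer gives polynomial norm, while placing it after the Gaussian layers requires norm about $2^d$. This gives a quantitative answer to the question in [10] about properties beyond covariance.

The results have limits. The exponent of $K$ depends on $L$ and $\epsilon$, and we have not optimized it. We require Lipschitz activations and finite variances, which excludes step activations and white-noise weights above the first layer. The $4^d$ threshold concerns the stability guarantee and is not a sample lower bound for every algorithm. It remains open whether the base 2 persists when the depth grows slowly with $d$.
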